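# On the Posterior Partition in Bayesian Functional Clustering with Misspecified Errors: Fragmentation and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian process mixtures for functional data are often fitted with independent errors although the true errors are correlated. Existing theory for this misspecification compares one Gibbs update with its correctly specified counterpart. We give a necessary and sufficient condition for that comparison and then analyze the posterior partition itself. With a fixed number $n$ of curves and a growing number $m$ of grid points, every curve forms its own cluster, even if the error variance is learned. For Matérn kernels, a fixed working variance and growing $n$, almost all curves remain singletons up to a sharp threshold $\log n\sim Cm^\gamma$, with $\gamma$ explicit. On this scale, a variational formula determines the cluster sizes. When the signal is rougher than the noise, the number of clusters divided by $n$ converges to a finite staircase whose values are zero and reciprocals of integers. On each positive step, almost all curves lie in clusters of one common size.

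**Key words**: Dirichlet process; functional clustering; infill asymptotics; phase transition

## 1 Introduction

Bayesian mixtures of Gaussian processes group curves by their mean functions and let the data determine the number of groups. This number is known to be fragile. In fixed dimension, Dirichlet process mixtures are inconsistent for it (Miller and Harrison, 2014), and it can grow logarithmically with the sample size (Ascolani, 2026). Misspecified components cause further distortion (Rajkowski, 2019; Cai et al., 2021). With a fixed sample and growing dimension, the posterior may concentrate on one cluster or on singletons (Chandra et al., 2023).

For functional data, Iwashige, Wakayama, Sugasawa and Hashimoto (2025) attribute over-clustering to the assumption of independent errors along each curve. Their main theorem states that, under determinant and trace conditions, the probability of opening a new cluster in a Gibbs update becomes infinitely larger than under the true model. This does not determine the number of clusters, since both probabilities could tend to zero, and they leave a direct analysis open. Later work develops variational algorithms with correlated errors (Lee et al., 2026; Xian, 2026). We know of no description of the posterior partition in this problem when $n$ grows.

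We have two aims. The first is to settle the case of fixed $n$. Theorem 1 characterizes exactly when the ratio of Gibbs probabilities diverges, for any working covariance, and Theorem 2 shows that the independent-error posterior concentrates on $n$ singletons. The second, and main, aim is to find how many curves are needed to end this fragmentation and what follows it. Theorem 3 answers both questions, with exact constants, for every pair of Matérn kernels.

Section 2 fixes the model. Sections 3 and 4 treat fixed and growing samples, and Section 5 lists what remains open. Proofs and technical lemmas are in the Supplementary Materials.

## 2 Bayesian Functional Clustering

The curves are recorded at $m$ common points and generated by
$$
y_i=\theta_{z_i}+\epsilon_i,\qquad \theta_k\sim\mathcal N(0,C_\theta),\qquad \epsilon_i\sim\mathcal N(0,C_y),\qquad i=1,\dots,n, \tag{1}
$$
with all $\theta_k$ and $\epsilon_i$ independent. The labels $z_i\in\{1,\dots,K^*\}$ are deterministic, and $K^*$ is fixed. We use the same symbol for a kernel and its Gram matrix.

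The *assumed model* draws a partition $\rho$ of $\{1,\dots,n\}$ from a prior $p$, gives each block an independent $\mathcal N(0,C_\theta)$ mean, and uses error covariance $C_{y'}$. Its posterior is $\Pi^*$, and $K$ is the number of blocks. The *independent-error model* has $C_{y'}=\sigma^2I$.

Under the Chinese restaurant process prior ${\rm CRP}(\alpha)$, the Gibbs sampler puts curve $i$ in a new cluster with probability
$$
{\rm pr}^*=\frac{\alpha\phi(y_i\mid0,C_{y'}+C_\theta)}{\alpha\phi(y_i\mid0,C_{y'}+C_\theta)+\sum_kn_{-i,k}\phi(y_i\mid\theta_k,C_{y'})}.
$$
Here $\phi$ is the Gaussian density and $n_{-i,k}$ counts the other curves in cluster $k$. Replacing $C_{y'}$ by $C_y$ defines ${\rm pr}^{\rm true}$. We evaluate both at the labels and means in (1), and suppose $n_{-i,z_i}\ge1$.

All limits are as $m\to\infty$. A function of $\rho$ converges *in posterior probability* if the posterior mass outside each neighborhood of the limit tends to zero in probability under (1).

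## 3 Consequences of Misspecification for a Fixed Sample

### 3.1 The new-cluster probability

For arbitrary sequences of positive definite matrices, put
$$
\mathcal I_m=\tfrac12\log\det(I+C_y^{-1}C_\theta),
$$
$$
\Delta_m=\mathcal I_m-\tfrac12\log\det(I+C_{y'}^{-1}C_\theta)+\tfrac12{\rm tr}(C_{y'}^{-1}C_y)-\tfrac12{\rm tr}\{(C_{y'}+C_\theta)^{-1}(C_y+C_\theta)\}.
$$

**Theorem 1.** *Let $n$ be fixed. Then ${\rm pr}^*/{\rm pr}^{\rm true}\to\infty$ in probability if and only if $\mathcal I_m\to\infty$ and $\Delta_m\to\infty$. If $\Delta_m\to0$, the ratio tends to one in probability.*

Theorem 1 of Iwashige et al. (2025) takes $C_{y'}=\sigma^2I$. It assumes that the smallest eigenvalues of $C_y$ and $C_\theta$ tend to zero, that $\mathcal I_m$ grows faster than $m^a$ for some $a>1/2$, and that
$$
{\rm tr}\{(\sigma^2I+C_\theta)^{-1}(C_y+C_\theta)\}-{\rm tr}\,C_y=o(m^{1/2}). \tag{2}
$$
Suppose, for example, that $C_y$ and $C_\theta$ are diagonal with entries $j^{-b}$ and $j^{-\kappa}$, where $b,\kappa>1$. Their conditions require $\kappa<b+1/2$. Here $\Delta_m=\mathcal I_m+O(1)$, so the exact range is $\kappa\le b+1$.

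Read literally, the earlier conditions also need a supplement. They hold for $\sigma=1$, $C_y={\rm diag}(1,\dots,1,m^{-1})$ and $C_\theta={\rm diag}(1,\dots,1,m^{-3})$, yet there $\Delta_m\to0$.

### 3.2 The posterior under independent errors

We now sample fixed processes at the points $x_j=j/m$.

**Assumption 1** (Fixed kernels). *The kernels $C_y\not\equiv0$ and $C_\theta$ define Gaussian processes with continuous paths on $[0,1]$, and the reproducing kernel Hilbert space of $C_\theta$ is dense in $L^2[0,1]$.*

Matérn and Gaussian kernels satisfy this assumption. Condition (2) fails under it: the first trace is $o(m)$, as the proof of Theorem 2 shows, and the second is of order $m$.

**Theorem 2.** *Let Assumption 1 hold, let $n$ be fixed, and let $p$ give positive mass to the partition into singletons. In the independent-error model, let $\sigma^2$ be fixed, or have an independent prior charging every interval $(0,\varepsilon)$. Then, almost surely, $\Pi^*(K<n\mid y_{1:n})\to0$ exponentially fast in $m$. For fixed $\sigma^2$, also ${\rm pr}^*\to1$ almost surely.*

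This is a functional counterpart of the degeneracy found by Chandra et al. (2023). Its cause is that a fixed set of curves stays separated in $L^2$. Among many curves, however, some are close by chance, and a different analysis is needed.

## 4 Consequences for a Growing Sample

### 4.1 Independent-error model

Let $n=n_m$, and let $\sigma^2$ be fixed.

**Assumption 2** (Matérn kernels). *The grid is $x_j=j/m$, and $C_y$ and $C_\theta$ are fixed Matérn kernels with smoothness $\nu>0$ and $\nu_\theta>0$.*

Put $b=2\nu+1$ and $\kappa=2\nu_\theta+1$. With $\hat C(\omega)=\int C(h)e^{-i\omega h}dh$, define the positive constants
$$
a_y=\sigma^{-2}\lim_{\omega\to\infty}\omega^b\hat C_y(\pi\omega),\qquad a_\theta=\sigma^{-2}\lim_{\omega\to\infty}\omega^\kappa\hat C_\theta(\pi\omega),
$$
and the scales
$$
D=(a_\theta m)^{1/\kappa},\qquad J=\begin{cases}(a_ym/D)^{1/(b-1)},&\kappa<b,\\ D,&\kappa\ge b,\end{cases}\qquad \Lambda=a_ymJ^{1-b}.
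$$
Here $\Lambda$ is the scale of the log-likelihood per curve, and $J$ is the critical scale of $\log n$:
$$
J\propto m^\gamma,\qquad \gamma=\frac{\min(1,\nu_\theta/\nu)}{2\nu_\theta+1}.
$$
Let $q=\lim J/\Lambda$. If $\kappa\ne b$, then $q=0$. If $\kappa=b$, then $J/\Lambda=q=a_\theta/a_y$ for every $m$.

**Assumption 3** (Partition prior). *Uniformly in $\rho$,*
$$
\log p(\rho)=\sum_{B\in\rho}\log(|B|-1)!-\log n!+o(n\Lambda).
$$

The prior ${\rm CRP}(\alpha)$ always satisfies this, with error $O(n)$. If $\kappa\ne b$ and $\log n=O(J)$, so does every prior with $\min_\rho p(\rho)\ge n^{-O(n)}$, including the Pitman–Yor process.

We next define the limiting cost per curve of a cluster of size $k$. Put
$$
g=\frac{\min(\kappa,b)-1}{\kappa},\qquad c=\frac{\pi}{\kappa\sin\pi g}\Big\{(\kappa+1)\lim\frac D\Lambda+1(\kappa\ge b)\Big\}.
$$
For $k\ge2$, $0<u\le1$ and $x>0$, let
$$
\psi_k(u)=-\frac12\Big[\log u+\frac{\log\{k-(k-1)u\}}{k-1}\Big],\qquad
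w_k(x)=\begin{cases}x^{-b},&\kappa<b,\\ x^{-b}k/(k+x^\kappa),&\kappa\ge b,\end{cases}
$$
with $\psi_\infty(u)=-\frac12\log u$ and $w_\infty(x)=x^{-b}$. For $2\le k\le\infty$ and $0<\tau<\infty$, define
$$
d_k(w,\tau)=\Big(1-\frac1k\Big)\inf\Big\{\int_0^\infty wu+2q\Big(\int_0^\infty\psi_k(u)-\tau\Big):\ \int_0^\infty\psi_k(u)\le\tau\Big\}, \tag{3}
$$
where $u:(0,\infty)\to(0,1]$ ranges over measurable functions. The costs are
$$
e_1(\tau)=c,\qquad e_k(\tau)=ck^{-g}+d_k(w_k,\tau)\quad(2\le k\le\infty).
$$
Lemma S1 solves (3) up to one scalar equation. It also shows that $e_k\to e_\infty$, so $e_*(\tau)=\min_{1\le k\le\infty}e_k(\tau)$ is attained.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $\log n/J\to\tau\in[0,\infty]$. In the independent-error model, the following limits hold in posterior probability.*

*(i) If $0<\tau<\infty$, then*
$$
\frac1n\sum_{B\in\rho}|B|\,e_{|B|}(\tau)\to e_*(\tau).
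$$
*If the minimizer $k$ of $e_k(\tau)$ is unique, then $K/n\to1/k$. If it is also finite, the fraction of curves in clusters of size exactly $k$ tends to one.*

*(ii) There is $\tau_1\in(0,\infty)$, the point at which $\min_{k\ge2}e_k(\tau)$ crosses $c$, such that $K/n\to1$ if $\tau<\tau_1$, while the fraction of curves that are singletons tends to zero if $\tau>\tau_1$. If $\tau=\infty$, then $K/n\to0$.*

*(iii) If $\kappa\ne b$ and $0<\tau<\infty$, then $\log K/\log n\to1$.*

In particular, $K/n\to1$ whenever $n$ is polynomial in $m$. Neither the threshold nor the limiting cluster size depends on $K^*$, or on the prior within Assumption 3.

The two terms of $e_k$ compete. The term $ck^{-g}$ is the price of fitting a cluster mean, and it favors large clusters. The term $d_k$ measures how tightly the curves can be grouped into sets of size $k$. In (3), $1-u(x)$ is the correlation, at rescaled frequency $x$, between two members of such a set. These correlations arise by chance with probability about $\exp\{-(k-1)J\int\psi_k(u)\}$, and each curve has about $n^{k-1}$ choices of partners. This explains the constraint.

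The competition resembles the penalized $k$-means limit of Kulis and Jordan (2012). For $q=0$, problem (3) is a multi-marginal Gaussian form of information-constrained optimal transport (Bai et al., 2023). At $k=\infty$ it gives the functional quantization constant of Luschgy and Pagès (2004).

When the signal is rougher than the noise, the phases can be described explicitly.

**Proposition 1.** *Let $\kappa<b$. Then $e_k(\tau)=ck^{-g}+h_ke_\infty(\tau)$, where*
$$
e_\infty(\tau)=\frac{b^b}{(b-1)(2\tau)^{b-1}},\qquad
h_k=\Big(1-\frac1k\Big)\Big[\frac1b\int_0^1\Big\{\frac1u-\frac1{k-(k-1)u}\Big\}^{1-1/b}du\Big]^b.
$$
*There are finitely many thresholds $0=\tau_0<\tau_1<\dots<\tau_s<\tau_{s+1}=\infty$ and sizes $1=k_0<k_1<\dots<k_s=\infty$ such that $k_j$ is the unique minimizer on $(\tau_j,\tau_{j+1})$. If $1\le\nu_\theta<\nu$, then $s\ge2$.*

Thus the limit of $K/n$ descends through $1,1/k_1,\dots,1/k_{s-1},0$. For $\nu=5/2$ and $\nu_\theta=3/2$, for instance, the steps occur at $\log n\asymp m^{3/20}$, and at least one has height strictly between zero and one. Even on the last step, Theorem 3(iii) gives $K=n^{1-o(1)}$.

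### 4.2 Dependent error model

None of the positive steps occurs under the true covariance.

**Proposition 2.** *Let $C_{y'}=C_y$, let $p$ be ${\rm CRP}(\alpha)$, and let $n\to\infty$ at any rate. Then $K/n\to0$ in posterior probability.*

For $n\to\infty$ and $\tau<\tau_1$, the same data and prior therefore give $(1-o(1))n$ clusters with independent errors and $o(n)$ clusters with the true errors.

## 5 Discussion

Ignoring error correlation fragments the posterior almost completely until $n$ reaches $\exp(Cm^\gamma)$. The cluster sizes that emerge on this scale reflect chance resemblances among the errors and do not depend on the true number of groups.

Theorem 3 does not determine the proportions of the cluster sizes when several minimize $e_k(\tau)$. It also keeps $\sigma^2$ and the kernels fixed. A learned variance and a Gaussian kernel for $C_\theta$ are covered here only for fixed $n$, and their thresholds remain open.

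# Supplementary Materials

## S1 Proofs

**Proof of Theorem 1.** Let $L(\theta,y)=\phi(y\mid\theta,C_y)/\phi(y\mid0,C_y+C_\theta)$, and define $L^*$ in the same way with $C_{y'}$. Then
$$
\frac{{\rm pr}^*}{{\rm pr}^{\rm true}}=\frac{\alpha+\sum_kn_{-i,k}L(\theta_k,y_i)}{\alpha+\sum_kn_{-i,k}L^*(\theta_k,y_i)}.
$$
Let $P_0=\mathcal N(0,C_\theta)\otimes\mathcal N(0,C_y+C_\theta)$. Each of $L$ and $L^*$ is a posterior density of $\theta$ divided by its prior density. Hence $P=LP_0$ and $P^*=L^*P_0$ are centered Gaussian laws. Taking expectations of the quadratic forms gives ${\rm KL}(P\|P_0)=\mathcal I_m$ and ${\rm KL}(P\|P^*)=\Delta_m$.

For $k\ne z_i$, the pair $(\theta_k,y_i)$ has law $P_0$, so $L$ and $L^*$ have mean one and are $O_p(1)$. For $k=z_i$, it has law $P$. The ratio therefore diverges exactly when $(1+L)/(1+L^*)$ diverges under $P$. This is equivalent to the divergence of both $L$ and $L/L^*$.

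It remains to verify a version of the Feldman–Hájek dichotomy: for centered Gaussian laws, $dP/dQ\to\infty$ in $P$-probability if and only if ${\rm KL}(P\|Q)\to\infty$. Necessity follows from $E_P|\log(dP/dQ)|\le{\rm KL}(P\|Q)+2/e$. For sufficiency, let $\lambda_j$ be the eigenvalues of the covariance of $P$ relative to that of $Q$. Then
$$
2\,{\rm KL}(P\|Q)=\sum_j(\lambda_j-1-\log\lambda_j),\qquad
-2\log E_P(dP/dQ)^{-1/2}=\sum_j\log\cosh(\tfrac12\log\lambda_j).
$$
If the second sum is bounded along a subsequence, the $\lambda_j$ stay in a compact subset of $(0,\infty)$. There the summands are comparable, so the first sum is bounded too. Thus divergence of the first sum forces divergence of the second, and Markov's inequality applies.

If $\Delta_m\to0$, Pinsker's inequality gives $E_{P_0}|L-L^*|=E_P|1-L^*/L|\to0$. Hence $L-L^*\to0$ for $k\ne z_i$ and $L^*/L\to1$ for $k=z_i$, in probability. ∎

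**Proof of Theorem 2.** Let $f$ be continuous, and let $h$ belong to the reproducing kernel Hilbert space $\mathcal H$ of $C_\theta$. Identifying functions with their grid values,
$$
f^\top(\sigma^2I+C_\theta)^{-1}f\le2\|h\|_{\mathcal H}^2+2\sigma^{-2}\sum_j\{f(x_j)-h(x_j)\}^2.
$$
By density, the left side is $o(m)$. It is also at most $m\|f\|_\infty^2/\sigma^2$. Taking $f=y_i$ and using dominated convergence proves the claim about (2).

Next, $\log\det(I+C_\theta/\sigma^2)=\sum_j\log(v_j/\sigma^2)$, where the $v_j$ are the successive conditional variances of a $\mathcal N(0,\sigma^2I+C_\theta)$ vector. Predicting by the average of the previous $\ell$ coordinates gives $v_j\le\sigma^2(1+1/\ell)+o(1)$ uniformly in $j>\ell$. Since $\ell$ is arbitrary, the log-determinant is $o(m)$.

Both estimates are monotone in $\sigma^2$. The singleton partition thus has marginal likelihood $(2\pi\sigma^2)^{-nm/2}e^{-o(m)}$, uniformly for $\sigma^2$ in compact subsets of $(0,\infty)$.

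The curves are almost surely distinct, so for some $a>0$ and all large $m$ we have $\|y_i-y_{i'}\|^2\ge4am$ whenever $i\ne i'$. Every other partition therefore has marginal likelihood at most $(2\pi\sigma^2)^{-nm/2}e^{-am/\sigma^2}$. This settles fixed $\sigma^2$.

The last bound is at most $e^{Cm}$ uniformly in $\sigma^2>0$. For random $\sigma^2$, restrict the singleton integral to a compact interval of positive prior mass on which $-\frac n2\log(2\pi\sigma^2)>C+1$.

Finally, $y_i\ne\theta_k$ as functions, so the same estimates give $L^*(\theta_k,y_i)\to0$ for every $k$. Hence ${\rm pr}^*\to1$. ∎

**Proof of Theorem 3.** Divide the data by $\sigma$, and put $S=C_y/\sigma^2$, $T=C_\theta/\sigma^2$ and $H_k=I-(I+kT)^{-1}$. For a block $B$ of size $k$ with average $\bar y_B$, define
$$
Y_{ik}=y_i^\top(I+kT)^{-1}y_i+\frac1k\log\det(I+kT),\qquad
W_B(H)=\sum_{i\in B}(y_i-\bar y_B)^\top H(y_i-\bar y_B).
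$$
Its marginal likelihood is $(2\pi)^{-km/2}e^{-\mathcal E_B/2}$, where
$$
\mathcal E_B=W_B(I)+k\bar y_B^\top(I+kT)^{-1}\bar y_B+\log\det(I+kT)=\sum_{i\in B}Y_{ik}+W_B(H_k).
$$
In particular, $\mathcal E_B\ge W_B(I)$. By Assumption 3, the posterior is proportional to $\Omega(\rho)e^{o(n\Lambda)}$, where
$$
\Omega(\rho)=\prod_{B\in\rho}(|B|-1)!\,e^{-\mathcal E_B/2}.
$$

Each $y_i$ has law $\mathcal N(0,S+T)$. By Lemma S2(a,b), $Y_{ik}$ has mean $\Lambda(ck^{-g}+o(1))$ and variance $O((1+\eta)\Lambda)=o(\Lambda^2)$. Markov's inequality gives, for fixed $k$,
$$
\sum_i|Y_{ik}-ck^{-g}\Lambda|=o_p(n\Lambda). \tag{S1}
$$

*Upper bound.* Suppose $0<\tau<\infty$ and $\limsup\log n/J\le\tau$. We claim that for each $\varepsilon>0$, with probability tending to one,
$$
\sum_\rho\Omega(\rho)\exp\Big\{\frac\Lambda2\sum_{B\in\rho}|B|e_{|B|}(\tau)\Big\}\le e^{\varepsilon n\Lambda}. \tag{S2}
$$
By Lemma S1, we may take $\ell$ so large that $e_k(\tau)\le d_\ell(w_\infty,\tau)+\varepsilon$ for all $k>\ell^2$. Classify the indices by block size, with one class for all sizes above $\ell^2$. There are at most $(\ell^2+1)^n=e^{o(n\Lambda)}$ classifications, and for each of them the sum factorizes over the classes.

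A set $U$ has at most $n^{(1-1/k)|U|}$ partitions into $k$-sets. By (S1) and Lemma S3, each class with $k\le\ell^2$ contributes at most $e^{o_p(n\Lambda)}$, uniformly in $U$.

Now let $U$ be the class of large blocks. The factors $(|B|-1)!$ turn its sum into a sum over permutations of $U$ whose cycles are longer than $\ell^2$. Starting from its least element, cut each cycle into runs of length $\ell$ and a remainder shorter than $\ell$. The remainders contain at most $n/\ell$ indices in total. Moreover, $W_B(I)$ is at least the sum of the corresponding quantities over the runs in $B$.

The permutation is determined by:

- the set covered by the runs, with at most $2^n$ choices;
- the partition of that set into runs;
- the orders within the runs, with at most $\ell^n$ choices;
- the images of the run ends and remainder indices, with at most $n^{2n/\ell}$ choices.

Apply Lemma S3 with $H=I$ to the sum over the second item. Since $\log n=O(\Lambda)$ and $d_\ell(w_\infty,\tau)$ is bounded in $\ell$, the class contributes at most $\exp[n\Lambda\{\varepsilon/2+C/\ell+o_p(1)\}]$, with $C$ independent of $\ell$. Taking $\ell$ large proves (S2).

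*Lower bound.* If $\log n/J\to\tau\in(0,\infty)$, then for each $\varepsilon>0$, with probability tending to one,
$$
\sum_\rho\Omega(\rho)\ge\exp\{-n\Lambda e_*(\tau)/2-\varepsilon n\Lambda\}. \tag{S3}
$$
To see this, choose a finite $k$ with $e_k<e_*+\varepsilon$. If $k=1$, use the singleton partition and (S1). Otherwise apply Lemma S4 with $\zeta>\zeta_*$, so that $r(\zeta)<\tau$. The resulting cost is
$$
ck^{-g}+(1-1/k)[\delta(\zeta)+2q\{r(\zeta)-\tau\}],
$$
which tends to $e_k$ as $\zeta\downarrow\zeta_*$, by Lemma S1.

*Part (i).* The average cost $n^{-1}\sum_B|B|e_{|B|}$ is never below $e_*$. By (S2) and (S3), the posterior probability that it exceeds $e_*$ by a fixed amount tends to zero. If the unique minimizer is finite, all other costs exceed $e_*$ by a common positive gap, because $e_k\to e_\infty$. If it is infinite, every fixed block size carries a vanishing fraction of the curves. The conclusions about $K/n$ follow.

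*Part (ii).* Lemma S1 gives $\tau_1$, and part (i) covers $0<\tau<\infty$. For $\tau=0$, use (S2) at any positive value below $\tau_1$, together with the singleton lower bound.

Let $\tau=\infty$. The identity $\sum_\rho x^K\prod_B(|B|-1)!=x(x+1)\cdots(x+n-1)$ at $x=n$ gives
$$
\sum_{\rho:K\ge\varepsilon n}\prod_B(|B|-1)!\le2^nn^{(1-\varepsilon)n}. \tag{S4}
$$
Each such partition has at least $\varepsilon n/2$ blocks of size at most $2/\varepsilon$. By (S1), $\sum_B\mathcal E_B\ge c\varepsilon n\Lambda/2-o_p(n\Lambda)$. Their total weight is therefore at most $\exp\{n\log n-a_\varepsilon n(\Lambda+\log n)\}$, for some $a_\varepsilon>0$, with probability tending to one.

On the other hand, Lemma S4 with large $k$ and small $\zeta$ bounds $\sum_\rho\Omega(\rho)$ below by the same expression with $a_\varepsilon/2$ in place of $a_\varepsilon$. Hence $K/n\to0$.

*Part (iii).* Fix $\varepsilon\in(0,1)$. At most $n^{(1-\varepsilon)n}$ partitions have $K\le n^{1-\varepsilon}$. Cut their blocks, in increasing order, into runs of length $\ell$. The runs cover a set $U$ of size $n-o(n)$. Put $\tau'=(1-\varepsilon/2)\tau$. For large $\ell$ and $m$, the number of resulting partitions of $U$ is at most $\exp\{(1-1/\ell)|U|\tau'J\}$.

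Since $q=0$, we have $\prod_B(|B|-1)!\le n^n=e^{o(n\Lambda)}$. Lemma S3 thus bounds the total weight of these partitions by $\exp[-n\Lambda\{d_\ell(w_\infty,\tau')+o_p(1)\}/2]$. As $\ell\to\infty$,
$$
d_\ell(w_\infty,\tau')\to e_\infty(\tau')>e_\infty(\tau)\ge e_*(\tau).
$$
Comparison with (S3) completes the proof. ∎

**Proof of Proposition 1.** Here $q=0$ and $w_k=x^{-b}$. Put $s(u)=1/u-1/\{k-(k-1)u\}=-2\psi_k'(u)$ and $R_k=\int_0^1s(u)^{1-1/b}du$. For $k=\infty$, take $s(u)=1/u$, so that $R_\infty=b$.

In the notation of Lemma S1, $u_k(x^{-b}/\zeta)\le u$ if and only if $x\le\{\zeta s(u)\}^{-1/b}$, for $0<u<1$. Fubini's theorem gives
$$
r(\zeta)=\zeta^{-1/b}R_k/2,\qquad\delta(\zeta)=\zeta^{1-1/b}R_k/(b-1).
$$
Solving $r(\zeta)=\tau$ yields the stated formulas.

By (S5) below, $h_k\ge(1-1/k)k^{-1/(k-1)}\ge1/4$ for $k\ge2$. In particular, $1-h_k\le Ck^{-1}\log k$. The variable $t=c/e_\infty(\tau)$ increases from $0$ to $\infty$ with $\tau$, and
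$$
e_k/e_\infty=h_k+k^{-g}t,\qquad h_1=0,\quad h_\infty=1.
$$
For $t<1/4$, the line $k=1$ is strictly lowest. For $t\ge1/4$, all lines with large finite $k$ lie strictly above the line $k=\infty$, since $g<1$. The lower envelope therefore uses finitely many lines. Their slopes strictly decrease in $k$, which gives the staircase.

Finally, let $3\le\kappa<b$ and $a=1/b$. A beta integral gives
$$
h_2=\frac14\Big\{\frac{\Gamma(1-a/2)\Gamma(1+a)}{\Gamma(1+a/2)}\Big\}^{1/a}.
$$
With $\Psi=\Gamma'/\Gamma$, the logarithm of the expression in braces is
$$
\int_{1-a/2}^1\{\Psi(x+a)-\Psi(x)\}dx\le\tfrac12a^2\Psi'(5/6).
$$
Since $\Psi'(5/6)\le(6/5)^2+(6/11)^2+6/11<2.3$, we get $h_2\le e^{2.3/6}/4<0.367$. Also $2^{-g}\le2^{-2/3}<0.63$. At $t=1$, the line $k=2$ is thus strictly below both $k=1$ and $k=\infty$, so $s\ge2$. ∎

**Proof of Proposition 2.** The density of the data is the marginal likelihood of the true partition $\rho^*$. Every Bayes factor against $\rho^*$ therefore has mean one. Hence the expected posterior mass of $\{K\ge\varepsilon n\}$ is at most $p(K\ge\varepsilon n)/p(\rho^*)$. By (S4), the numerator is at most $e^{O(n)}n^{-\varepsilon n}$. The denominator is at least $e^{-O(n)}$, because $\prod_{B\in\rho^*}|B|!\ge n!/(K^*)^n$. ∎

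## S2 Technical Lemmas

The functions $\psi_k$ are nonnegative, convex and increasing in $k$. They satisfy
$$
\psi_k(u)\ge\psi_\infty\big(\min\{1,k^{1/(k-1)}u\}\big). \tag{S5}
$$
For $s\ge0$, let $u_k(s)$ minimize $su+2\psi_k(u)$ over $(0,1]$. Then $u_\infty(s)=\min(1,1/s)$. For finite $k$, the values $u=u_k(s)$ and $v=k-(k-1)u$ satisfy
$$
\frac1u-\frac1v=s,\qquad su=1-\frac uv=\frac{k(1-u)}v. \tag{S6}
$$
It follows that $|u_k'|\le u_k^2$ and $1/u_k\le1+s$. Hence $su_k(s)$ and $\psi_k(u_k(s))$ are nondecreasing Lipschitz functions, bounded by $\min(1,s)$ and $\frac12\log(1+s)$, respectively.

For $w\in\{w_k,w_\infty\}$ and $\zeta>0$, put
$$
r(\zeta)=\int_0^\infty\psi_k(u_k(w/\zeta)),\qquad\delta(\zeta)=\int_0^\infty w\,u_k(w/\zeta).
$$
By dominated and monotone convergence, both are continuous, $r$ strictly decreases from $\infty$ to $0$, and $\delta$ increases from $0$ to $\infty$.

**Lemma S1.** *Let $\zeta_*=\max\{q,r^{-1}(\tau)\}$. Then*
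$$
\frac{d_k(w,\tau)}{1-1/k}=\delta(\zeta_*)+2q\{r(\zeta_*)-\tau\}=\max_{\zeta\ge q,\ \zeta>0}\big[\delta(\zeta)+2\zeta\{r(\zeta)-\tau\}\big],
$$
*with the maximum attained at $\zeta_*$, and $d_k$ strictly decreases in $\tau$. As $k\to\infty$, both $d_k(w_k,\tau)$ and $d_k(w_\infty,\tau)$ tend to $e_\infty(\tau)$. The function $\min_{2\le k\le\infty}e_k(\tau)$ is strictly decreasing, exceeds $c$ for small $\tau$, and is below $c$ for large $\tau$.*

*Proof.* For feasible $u$ and $\zeta\ge q$, the objective in (3) is at least
$$
\int\{wu+2\zeta\psi_k(u)\}-2\zeta\tau\ge\delta(\zeta)+2\zeta\{r(\zeta)-\tau\}.
$$
Equality holds for $\zeta=\zeta_*$ and the feasible choice $u=u_k(w/\zeta_*)$, because $(\zeta_*-q)\{r(\zeta_*)-\tau\}=0$. Strict monotonicity follows from $\zeta_*>0$.

Monotonicity in $k$ gives $d_k(w_k,\tau)\le d_k(w_\infty,\tau)\le(1-1/k)e_\infty(\tau)$. For the matching lower limit, use the displayed bound at the optimal $\zeta$ for $k=\infty$. By (S5), the integrand is at least $\min_u\{k^{-1/(k-1)}w_ku+2\zeta\psi_\infty(u)\}$, and Fatou's lemma applies.

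The minimum over $k\ge2$ is therefore attained, and so it is strictly decreasing. It is at least
$$
\tfrac12\inf\Big\{\int w_2u:\int\psi_2(u)\le\tau\Big\}-2q\tau.
$$
By the first paragraph with $q=0$, this infimum is $\delta(r^{-1}(\tau))$ for $k=2$, which diverges as $\tau\to0$. For $k=\infty$ we have $e_\infty(\tau)\le\delta(r^{-1}(\tau))\to0$ as $\tau\to\infty$. ∎

**Lemma S2.** *Under Assumption 2, the following hold for fixed $k$.*

*(a) $S\preceq\eta(I+T)$ for some $\eta=O(\Lambda/D)$.*

*(b) ${\rm tr}\{(I+kT)^{-1}(S+T)\}+k^{-1}\log\det(I+kT)=\Lambda(ck^{-g}+o(1))$.*

*(c) Let $(H,w)$ be $(H_k,w_k)$ or $(I,w_\infty)$, and let $\mu_j$ be the eigenvalues of $H^{1/2}SH^{1/2}$. If $F$ is nondecreasing and Lipschitz with $0\le F(s)\le C\log(1+s)$, then $J^{-1}\sum_jF(J\mu_j/\Lambda)\to\int_0^\infty F(w)$.*

*Proof.* The matrices $S$ and $T$ are Toeplitz. The symbol of $S$ is
$$
s(\omega)=m\sigma^{-2}\sum_{p\in\mathbb Z}\hat C_y(2\pi(\omega+pm)),\qquad|\omega|\le m/2,
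$$
and that of $T$ is the analogous function $t(\omega)$. Since $\hat C_y(\omega)$ is proportional to $({\rm const}+\omega^2)^{-b/2}$, we have $s(\omega)\asymp m(1+|\omega|)^{-b}$ uniformly. Moreover, $s(\omega)\sim a_ym|2\omega|^{-b}$ when $|\omega|\to\infty$ and $\omega=o(m)$. The same holds for $t$ with $(a_\theta,\kappa)$. Thus $s/(1+t)\le C\max(1,m^{1-b/\kappa})=O(\Lambda/D)$, proving (a).

*Circulant matrices.* Let $S^\circ,T^\circ$ be built from the periodized kernels $\sum_pC(h+p)$. They commute and have joint eigenvalues $(s(l),t(l))$, for integers $-m/2<l\le m/2$. They also satisfy (a).

If $2|l|/J\to x>0$, then $Js(l)/\Lambda\to x^{-b}$, while $t(l)$ tends to $\infty$ if $\kappa<b$ and to $x^{-\kappa}$ otherwise. Riemann sums, dominated by $C\log(1+Cx^{-b})$, give (c) for the circulants. In the same way,
$$
\frac1D\sum_l\Big\{\frac{t(l)}{1+kt(l)}+\frac{\log(1+kt(l))}k\Big\}\to\int_0^\infty\Big\{\frac1{k+x^\kappa}+\frac{\log(1+kx^{-\kappa})}k\Big\}dx=\frac{(\kappa+1)\pi k^{1/\kappa-1}}{\kappa\sin(\pi/\kappa)}.
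$$
For $\kappa\ge b$,
$$
\frac1\Lambda\sum_l\frac{s(l)}{1+kt(l)}\to\int_0^\infty\frac{x^{\kappa-b}}{k+x^\kappa}dx=\frac{\pi k^{-g}}{\kappa\sin\pi g}.
$$
For $\kappa<b$, the last sum over $l$ is $O(\sum_{1\le l\le D}l^{\kappa-b}+mD^{1-b})=o(D)$, and $D=\Lambda$. This proves (b) for the circulants.

*Comparison.* We show that, for every $a>0$, both $S^\circ-S$ and $T^\circ-T$ are the sum of a matrix of rank $O(\log^2m)$ and a matrix of norm $O(m^{-a})$. The entries of $\sigma^2(S^\circ-S)$ are
$$
\Phi(x_j+1-x_l)+\Phi(x_l+1-x_j),\qquad\Phi(z)=\sum_{p\ge0}C_y(z+p).
$$
On the sector $|\arg z|<\pi/3$, the function $z^\nu K_\nu(z)$ is analytic, bounded and exponentially decaying. Hence $\Phi$ is analytic and bounded there.

Cover $[1/m,1]$ by $O(\log m)$ dyadic intervals. On one with center $x_0$, we have $|x-x_0|\le x_0/3$. For every $v\ge0$, the disc of radius $2x_0/3$ about $x_0+v$ lies in the sector. The degree-$d$ Taylor polynomial of $\Phi(x+v)$ in $x$ therefore has error $O(2^{-d})$, and it is a kernel of rank at most $d+1$. Taking $d$ to be a large multiple of $\log m$ proves the claim. The argument for $T$ is identical.

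By the resolvent identity, the same decomposition holds for $G-G^\circ$, where $G$ is $I$, $H_k$ or $(I+kT)^{-1}$. First compare $S^{1/2}GS^{1/2}$ with $S^{1/2}G^\circ S^{1/2}$. The latter has the spectrum of $(G^\circ)^{1/2}S(G^\circ)^{1/2}$, in which we then replace $S$ by $S^\circ$. All norms are polynomial in $m$. Weyl's inequality thus gives, for $M=G^{1/2}SG^{1/2}$ and some $R=O(\log^2m)$,
$$
\lambda_{j+R}(M)\le\lambda_j(M^\circ)+m^{-2},\qquad\lambda_{j+R}(M^\circ)\le\lambda_j(M)+m^{-2}.
$$
These inequalities also hold for $M=T$. Each spectral sum in (b) and (c) therefore differs from its circulant version by at most $R$ times the largest summand, plus $o(1)$. This error is $O(\eta\log^2m)=o(\Lambda)$ for ${\rm tr}\{(I+kT)^{-1}S\}$, and $O(\log^3m)$ for the other sums. ∎

For the next two lemmas, fix $2\le k<\infty$, a pair $(H,w)$ as in Lemma S2(c), and $\zeta>0$. Put
$$
\beta=J/(\Lambda\zeta),\qquad u_j=u_k(\beta\mu_j),\qquad v_j=k-(k-1)u_j.
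$$
Lemma S2(c) gives
$$
\sum_j\psi_k(u_j)=J\{r(\zeta)+o(1)\},\qquad\sum_j\mu_ju_j=\Lambda\{\delta(\zeta)+o(1)\}. \tag{S7}
$$
In an eigenbasis of $H^{1/2}SH^{1/2}$, the vector $H^{1/2}\epsilon_i$ has coordinates $\mu_j^{1/2}\xi_{ij}$, with independent standard normal $\xi_{ij}$.

**Lemma S3.** *Let $0<\tau<\infty$. For each $U\subset\{1,\dots,n\}$, let $\mathcal F_U$ be a deterministic family of partitions of $U$ into $k$-sets, with $|\mathcal F_U|\le\exp\{(1-1/k)|U|(\tau+o(1))J\}$ uniformly. Then, uniformly in $U$,*
$$
\sum_{\rho\in\mathcal F_U}\exp\Big\{-\frac12\sum_{B\in\rho}W_B(H)\Big\}\le\exp\Big\{-\frac\Lambda2|U|\,d_k(w,\tau)+o_p(n\Lambda)\Big\}.
$$

*Proof.* Take $\zeta=\zeta_*$, so that $\beta\le1$ for large $m$. Define $V_i=\frac12\sum_j(1-1/v_j)\xi_{ij}^2$. By (S6) and (S7),
$$
EV_i=\frac\beta2\Big(1-\frac1k\Big)\sum_j\mu_ju_j=\frac J{2\zeta}\Big(1-\frac1k\Big)\{\delta(\zeta)+o(1)\}.
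$$
Also ${\rm var}(V_i)\le EV_i$, so $\sum_i|V_i-EV_i|=o_p(nJ)$.

Condition on the true means. For a $k$-set $B$,
$$
E\exp\Big\{-\frac\beta2W_B(H)+\sum_{i\in B}V_i\Big\}\le\prod_j(u_j^{k-1}v_j)^{1/2}=\exp\Big\{-(k-1)\sum_j\psi_k(u_j)\Big\}.
$$
When the means in $B$ coincide, this is an equality: the Gaussian integral in coordinate $j$ has precision $1/v_j$ in the constant direction and $\beta\mu_j+1/v_j=1/u_j$ in the other $k-1$ directions. Unequal means shift the argument of the nonnegative quadratic form $W_B$. Completing the square shows that this only decreases the integral, a case of Anderson's (1955) inequality.

Disjoint blocks are conditionally independent. Apply Markov's inequality with a factor $e^{n\sqrt J}$, and take a union bound over the $2^n$ sets $U$. By Lemma S1,
$$
\begin{aligned}
\log\sum_{\rho\in\mathcal F_U}e^{-\beta\sum_BW_B(H)/2}
&\le\Big(1-\frac1k\Big)|U|J\Big\{\tau-r(\zeta)-\frac{\delta(\zeta)}{2\zeta}\Big\}+o_p(nJ)\\
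&=-\frac{\beta\Lambda}2|U|\,d_k(w,\tau)+o_p(nJ).
\end{aligned}
$$
Conclude with $\sum x_a\le(\sum x_a^\beta)^{1/\beta}$, the standard low-temperature bound for the random energy model of Derrida (1981). ∎

**Lemma S4.** *Let $(H,w)=(H_k,w_k)$ and $r(\zeta)<\liminf\log n/J$. For every $\varepsilon>0$, with probability tending to one,*
$$
\log\sum_\rho\Omega(\rho)\ge-\frac{n\Lambda}2\Big\{ck^{-g}+\Big(1-\frac1k\Big)\delta(\zeta)\Big\}+n\Big(1-\frac1k\Big)\{\log n-r(\zeta)J\}-\varepsilon n(\Lambda+\log n).
$$

*Proof.* Choose $r(\zeta)<r_1<r_2<\min\{r(\zeta)+\varepsilon,\liminf\log n/J\}$. Let $P=\mathcal N(0,I_m)$. Let $Q$ be the centered Gaussian law of $(\xi_1,\dots,\xi_k)$ with independent coordinates $j$, the $j$th having covariance $u_jI_k+(1-u_j)\mathbf 1\mathbf 1^\top$. It is exchangeable, with marginals $P$.

For $A\subset\{1,\dots,k\}$ of size $l\ge2$, let $f_A$ be the density of the $A$-marginal of $Q$ relative to $P^l$. Under $Q$,
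$$
E\log f_A=(l-1)\sum_j\psi_l(u_j)\le(l-1)\sum_j\psi_k(u_j),\qquad
{\rm var}(\log f_A)=\frac{l(l-1)}2\sum_j(1-u_j)^2=O(J).
$$
The last bound uses $1-u_j\le\beta\mu_ju_j$, from (S6).

The statistic $W=\sum_j\mu_j\sum_i(\xi_{ij}-\bar\xi_j)^2$ has mean $(k-1)\sum_j\mu_ju_j$ under $Q$. Since $\mu_ju_j\le1/\beta$, its variance is $2(k-1)\sum_j(\mu_ju_j)^2=O(\Lambda^2/J)$. By (S7) and Chebyshev's inequality, the symmetric event
$$
G=\big\{W\le(k-1)\Lambda(\delta(\zeta)+\varepsilon),\ \ f_A\le e^{(|A|-1)r_1J}\text{ for all }|A|\ge2\big\}
$$
satisfies $Q(G)\to1$. Call a $k$-set $B$ *good* if its members share a true label and $\xi_B\in G$. For such a set, $W_B(H_k)=W(\xi_B)$.

Color the indices independently and uniformly with $\chi=\lfloor ne^{-r_2J}\rfloor\ge1$ colors. A *cell* consists of the indices with a given color and true label. Cells smaller than $e^{r_2J}/J$ contain at most $K^*n/J$ indices in total. Lemma S5 applies to every sequence of larger cells, with $\vartheta=Je^{-(r_2-r_1)J}$, and hence uniformly over them.

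Consequently, with probability tending to one there are $M=\lfloor(1-\varepsilon)n/k\rfloor$ disjoint good sets, each of a single color. For data in a set of probability tending to one, this event has conditional probability at least $1/2$ over the coloring. A given collection of $M$ disjoint $k$-sets has each of its sets monochromatic with probability $\chi^{-(k-1)M}$. There must therefore be at least $\chi^{(k-1)M}/2$ collections of $M$ disjoint good sets.

Complete each collection with singletons. The resulting partitions are distinct, and by (S1) they all satisfy
$$
\sum_B\mathcal E_B\le n\Lambda\{ck^{-g}+(1-1/k)\delta(\zeta)+C\varepsilon+o_p(1)\}.
$$
Summing their weights and rescaling $\varepsilon$ gives the result. ∎

The last lemma uses the following theorem of Kahn (1996). For every $k$ and $\varepsilon>0$, there is $a>0$ with this property. Suppose the edges of a $k$-uniform hypergraph carry nonnegative weights, totaling at most $1$ at each vertex and at most $a$ at each pair of vertices. Then there is a family of disjoint edges whose number is at least $1-\varepsilon$ times the total weight.

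**Lemma S5.** *Fix $k\ge2$. Let $Q$ be an exchangeable law on $k$-tuples with marginals $P$, density $f$ relative to $P^k$, and marginal densities $f_A$. Let $G$ be a symmetric event on which $f_A\le(\vartheta N)^{|A|-1}$ for all $|A|\ge2$. Along any sequence with $N\to\infty$, $\vartheta\to0$ and $Q(G)\to1$, a sample $\xi_1,\dots,\xi_N$ from $P$ contains $(1-o_p(1))N/k$ disjoint $k$-sets in $G$.*

*Proof.* Give each $k$-set the weight $t_B=f(\xi_B)1_G(\xi_B)/\binom{N-1}{k-1}$. Fix a $k$-set $B_0$, and for nonempty $A\subset B_0$ put $X_A=\sum_{B:B\cap B_0=A}t_B$. On $\{\xi_{B_0}\in G\}$,
$$
E(X_A\mid\xi_{B_0})\le CN^{1-|A|}f_A(\xi_A)\le C\vartheta\qquad(|A|\ge2). \tag{S8}
$$
For $A=\{i\}$, we have $E(X_A\mid\xi_i)\le1$. Given $\xi_i$, two terms of $X_A$ are independent unless they share another index. Applying (S8) with $B$ in place of $B_0$,
$$
E\,{\rm var}(X_{\{i\}}\mid\xi_i)\le\sum_{B\ni i}E\Big(t_B\sum_{B':|B'\cap B|\ge2}t_{B'}\Big)\le C\vartheta.
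$$
Thus, for fixed $a>0$, $X_{\{i\}}\le1+a$ with probability tending to one.

Call a $k$-set *light* if each of its vertices has total weight at most $1+2a$ and each of its pairs has total weight at most $a$. Let $\tilde P$ draw $\xi_{B_0}$ from $Q$ and the other points independently from $P$. Under $\tilde P$, inequality (S8) still holds, and each $X_{\{i\}}$ keeps its law. Hence
$$
E\sum_{B\text{ light}}t_B=\frac Nk\,\tilde P(\xi_{B_0}\in G,\ B_0\text{ is light})=(1-o(1))\frac Nk.
$$
Apply Kahn's theorem to the light sets in $G$, with weights $t_B/(1+2a)$. The expected size of a largest disjoint family is then at least $(1-\varepsilon-o(1))N/\{k(1+2a)\}$. This size never exceeds $N/k$, and $\varepsilon$ and $a$ can be taken arbitrarily small. ∎
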